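\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ND}{\textup{AMIX-ND}}
\newcommand{\MS}{\textup{AMIX-MS}}
\newcommand{\ALG}{\textup{ALG}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\amax}{a_{\max}}
\newcommand{\dmax}{d_{\max}}

\begin{document}

\title{A Short Proof of the Efficiency Bounds for\\ AMIX Scheduling of Real-Time Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single-hop packets with hard deadlines in a network of reliable, interfering wireless links, each of which must deliver a prescribed fraction of its packets. Arrivals and deadlines are bounded and are driven by an irreducible finite-state Markov chain. A requirement counts as supported when the deficit queues have bounded time-average mean. In this model, Tsanikidis and Ghaderi showed that their randomized policy \ND\ has efficiency ratio at least $1-(1-1/K)^K$ on $K$ collocated links, and that their policy \MS\ has efficiency ratio at least $R/(2R-1)$ on any interference graph with $R$ maximal independent sets. We give a short, self-contained proof of both theorems. The policy is compared directly with an arbitrary stable policy, by one packet-charging rule and one summation by parts. The proof needs no frames, no renewal theory, no auxiliary rate region and no Foster--Lyapunov theorem.
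\end{abstract}

\section{Introduction}

A real-time packet is worthless after its deadline, so the natural service guarantee for a link is the fraction of its packets that get through in time. Such guarantees are usually enforced through \emph{deficit queues}, which record how far each link lags behind its target. Early work treated traffic that is synchronized in frames~\cite{hbk}. For more general traffic, Kang et al.~\cite{kang} studied the largest-deficit-first policy through its \emph{efficiency ratio}, the fraction of the achievable rate region that it supports.

Tsanikidis and Ghaderi~\cite{tg} showed that, for Markovian traffic, randomization gives a ratio above $1-1/e$ in collocated networks and above $1/2$ on every interference graph. Their analysis cuts time into random frames at returns of the traffic chain. It approximates the rate region by the regions of non-causal framed policies, and compares the algorithm in each frame with a policy of maximum deficit-weighted gain. That policy is paid according to its own deficits, so each change to its schedule alters its later payments and has to be compensated. A limit of large deficits removes the compensation, and the Foster--Lyapunov theorem gives stability. The only other analysis of these policies that we know of is the same authors' extension to fading channels~\cite{tgfading}, which also rests on this frame construction.

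The combinatorial ideas come from online buffer management, where packets have fixed weights and share one link~\cite{hajek,kesselman}. Chin et al.~\cite{chin} gave an $e/(e-1)$-competitive randomized algorithm for that problem. Je\.z~\cite{jez} introduced the distribution that \ND\ uses, and analyzed it by the buffer-modification method of Li, Sethuraman and Stein~\cite{lss}. On the queueing side, summing a quadratic drift against a reference policy is standard. Neely~\cite{neely} and Huang, Golubchik and Huang~\cite{huang} do so for non-stationary systems, using a partition of time into intervals.

\subsection{Contributions}

We reprove both main theorems of~\cite{tg}, for the same algorithms and traffic model and with the same constants. Two changes make the proof short.

\textbf{Stability Without Frames.} A rate vector is achievable because some policy has stable deficits for it. We use those deficits themselves in the drift calculation. After a summation by parts, they bound the error of the comparison over the whole time axis. The manipulation is familiar from the Poisson-equation method for Markovian noise~\cite{bmp}, but here the correction term is supplied by the definition of the rate region.

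\textbf{One Charging Rule, With No Compensation.} We value the packets of the reference policy by the deficits of the \emph{algorithm}. Rearranging the reference schedule then changes no weights, and each slot satisfies an inequality with no error term. The reference policy need not be optimal, maximal, or restricted to non-dominated links.

The exchange in our charging rule adapts the usual one in buffer management~\cite{chin,lss,jez}. The two estimates in Section~\ref{sec:nd} are those of Je\.z~\cite{jez}, and the estimates in Section~\ref{sec:ms} condense those of~\cite{tg}. All of them are proved here in full.

\section{Model and Definitions}\label{sec:model}

We use the model of~\cite{tg}. Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $\ip{\cdot}{\cdot}$ is the inner product. Constants in $O(\cdot)$ depend neither on time nor on the sample path.

\textit{Wireless Network Model.} The $K$ links are the vertices of an interference graph, which has $R$ maximal independent sets. A set of packets is \emph{feasible} if they lie on distinct links that form an independent set. In each slot $t=0,1,\dots$, a policy sends a feasible set of buffered packets. We write $I_l(t)\in\{0,1\}$ for the number sent on link $l$.

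\textit{Traffic Model.} An irreducible Markov chain on a finite set $\mathcal X$, possibly periodic and unaffected by scheduling, determines the arrivals and their deadlines. Link $l$ receives $a_l(t)\le\amax$ packets at the start of slot $t$, at long-run rate $\bar a_l$. A packet $z$ that arrives in slot $t$ with deadline $d\le\dmax$ has \emph{expiry} $e(z)=t+d-1$ and \emph{lifetime} $\{t,\dots,e(z)\}$. It stays in the buffer until it is sent or its lifetime ends. At most $\amax\dmax$ packets of a link have a given slot in their lifetimes. The \emph{head packet} of a nonempty link is a buffered packet of earliest expiry.

\textit{Delivery Requirement and Deficit.} Given required delivery ratios $p=(p_l)\in[0,1]^K$, the deficits follow
\begin{equation}\label{eq:deficit}
w_l(t+1)=\big[w_l(t)+\tilde a_l(t)-I_l(t)\big]^+ .
\end{equation}
Here $\tilde a_l(t)\in[0,\amax]$ is generated from $a_l(t)$ with fresh randomness and has mean $p_la_l(t)$. This includes adding exactly $p_l$ per packet, and adding $1$ per packet with probability $p_l$. The initial buffers and deficits are arbitrary but fixed. As in~\cite{tg}, the deficits are \emph{stable} if their time-average mean is bounded, that is,
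\begin{equation}\label{eq:stable}
\sum_{t<T}\E\|w(t)\|=O(T).
\end{equation}

\textit{Objective.} Let $\Lambda_\mu$ be the set of rate vectors $\lambda=(p_l\bar a_l)$ for which policy $\mu$ has stable deficits. Let $\Lambda$ be the union of $\Lambda_\mu$ over all causal, possibly randomized, policies. The efficiency ratio of $\mu$ is
\[
\gamma^\star_\mu=\sup\{\gamma:\gamma\Lambda\subseteq\Lambda_\mu\}.
\]

\section{Randomized Scheduling Algorithms}

We recall the two algorithms of~\cite{tg} and state their guarantees. Each is described for a single slot, with $t$ suppressed. The \emph{weight} of a packet is the current deficit of its link under the algorithm.

\subsection{Collocated Networks}

Here the interference graph is complete. Starting with the set of nonempty links, \ND\ repeats the following for $i=1,2,\dots$ until no link remains. It picks a remaining link of largest deficit, breaking ties in favor of an earliest head packet. Call this head packet $f_i$ and its weight $v_i$. It then deletes every link whose head packet has expiry at least $e(f_i)$.

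This produces $k\le K$ packets, with $v_1>\dots>v_k\ge0$ and $e(f_1)>\dots>e(f_k)$. The algorithm sends $f_i$ with probability $q_i$, where
\begin{equation}\label{eq:qnd}
q_i=\min\Big\{1-\frac{v_{i+1}}{v_i},\ 1-\sum_{j<i}q_j\Big\}\qquad(i<k)
\end{equation}
and $q_k=1-\sum_{j<k}q_j$.

\begin{theorem}[Tsanikidis and Ghaderi~\cite{tg}]\label{thm:nd}
In the model of Section~\ref{sec:model} with $K$ collocated links,
\[
\gamma^\star_{\ND}\ge1-\Big(1-\frac1K\Big)^K>\frac{e-1}{e}.
\]
\end{theorem}

\subsection{Multipartite Networks and General Networks}

List the maximal independent sets as $M_1,\dots,M_R$ so that $W_1\ge\dots\ge W_R$, where $W_i$ is the total deficit of the nonempty links in $M_i$. For $W_n>0$, put
\[
S_n=\sum_{i\le n}\frac1{W_i},\qquad C_n=\frac{n-1}{S_n}.
\]
Let $n$ be the largest index with $W_n>0$ and $W_n\ge C_n$. \MS\ draws $M_i$ with probability
\begin{equation}\label{eq:qms}
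q_i=1-\frac{C_n}{W_i}\quad(i\le n),\qquad q_i=0\quad(i>n),
\end{equation}
and sends the head packet of each nonempty link in it. Sets of weight zero, for which the formulas are undefined, are thus left out. If all the weights vanish, any set may be used.

\begin{theorem}[Tsanikidis and Ghaderi~\cite{tg}]\label{thm:ms}
In the model of Section~\ref{sec:model} with any interference graph that has $R$ maximal independent sets,
\[
\gamma^\star_{\MS}\ge\frac{R}{2R-1}>\frac12 .
\]
\end{theorem}

A complete $r$-partite graph has $R=r$, so the bound for it is $r/(2r-1)$.

\section{Analysis Technique}

Let \ALG\ be either algorithm. Fix $\lambda\in\Lambda$, with delivery ratios $p$, and a \emph{reference policy} that has stable deficits for $p$. We denote its variables by $w^*$, $\tilde a^*$ and $I^*$. Fix $\gamma\in(0,1)$ and run \ALG\ with delivery ratios $\gamma p$. The two runs share the traffic and the initial buffers, and all their other randomness is independent. The variables $w$, $\tilde a$ and $I$ belong to \ALG.

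\textit{Charging Construction.} We account for each packet sent by the reference policy in a slot in which \ALG\ still holds it. To do so we keep a \emph{plan}, which is a set of packets with a slot assigned to each. Initially the plan is the entire realized schedule of the reference policy. It is only a bookkeeping device and affects neither run.

\begin{definition}[Pairs and Charges]\label{def:charge}
Let $z$ be planned for slot $t$ at the start of that slot, and let $f$ be sent by \ALG\ in slot $t$; possibly $f=z$. For \ND, we always call $(z,f)$ a \emph{pair}. For \MS, we do so when $z$ and $f$ are on the same link. Once \ALG\ has made its choice, the plan is updated in two steps.
\begin{enumerate}
\item \emph{Swap.} For each pair $(z,f)$ such that $e(f)\le e(z)$ and $f$ is planned for a later slot, exchange the slots of $z$ and $f$.
\item \emph{Charge.} Remove from the plan each of its packets that is now planned for slot $t$ or has just been sent by \ALG.
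\end{enumerate}
The removed packets are \emph{charged} in slot $t$, and $c_l(t)$ is the number of them on link $l$.
\end{definition}

\begin{lemma}\label{lem:plan}
The following hold for every $t$.
\begin{enumerate}
\item[(a)] At the start of slot $t$, the packets planned for it form a feasible set and are in the buffers of \ALG.
\item[(b)] If $(z,f)$ is a pair in slot $t$ and $e(f)\le e(z)$, then at most one packet of $\{z,f\}$ is charged in that slot.
\item[(c)] The vector $b(t)=\sum_{s<t}\big(c(s)-I^*(s)\big)$ satisfies $|b_l(t)|\le\amax\dmax$ for all $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that, at the start of slot $t$, every packet in the plan is unsent by \ALG\ and has a slot $\ge t$ in its lifetime, and that the packets sharing any slot are feasible. This is true for $t=0$. If it is true at $t$, then distinct pairs share no packet. A swap moves the buffered packet $f$ to slot $t$, and moves $z$ to a slot $t'$ with $t<t'\le e(f)\le e(z)$, so it respects both lifetimes. It also preserves feasibility: for \ND\ each slot still has at most one packet, and for \MS\ each slot keeps the same links. The charge step then gives the claim at $t+1$. This proves (a).

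Part (b) is clear if $f=z$ or if $f$ is not in the plan. Otherwise, feasibility forces $f$ to be planned for a later slot. The swap then takes place, and $z$ is not charged.

By the claim, each packet sent by the reference policy is charged exactly once, within its lifetime, and no other packet is charged. Its charge and its transmission therefore cancel in $b(t)$ unless its lifetime contains both $t-1$ and $t$. This proves~(c).
\end{proof}

\textit{Gain Analysis.} In slot $t$, the \emph{gain} of \ALG\ is $\ip{w(t)}{I(t)}$, and the total weight charged is $\ip{w(t)}{c(t)}$. It is enough to compare these two quantities one slot at a time.

\begin{proposition}\label{prop:stab}
Suppose that $\gamma<\rho$ and that, for every $t$,
\begin{equation}\label{eq:slot}
\rho\,\E\ip{w(t)}{c(t)}\le\E\ip{w(t)}{I(t)}.
\end{equation}
Then the deficits of \ALG\ are stable, so $\gamma\lambda\in\Lambda_{\ALG}$.
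\end{proposition}

We will verify \eqref{eq:slot} with $\rho=1-(1-1/K)^K$ for \ND, and with $\rho=R/(2R-1)$ for \MS. Since $\lambda\in\Lambda$ and $\gamma\in(0,\rho)$ are arbitrary, this gives $\gamma^\star_{\ALG}\ge\rho$ and proves both theorems.

\section{Proofs of Main Results}

\subsection{Proof of Proposition~\ref{prop:stab}}

We first bound the finite, nondecreasing quantity
\[
X(T)=\sum_{t<T}\sum_l\E\big[w_l(t)\,p_la_l(t)\big].
\]
Given the traffic, $w(t)$ is independent of $\tilde a(t)$ and $\tilde a^*(t)$. Hence
\begin{align*}
\sum_{t<T}\E\ip{w(t)}{\tilde a(t)}&=\gamma X(T),\\
\sum_{t<T}\E\ip{w(t)}{\tilde a^*(t)}&=X(T).
\end{align*}

\textit{Step 1: The deficits of \ALG.} Squaring \eqref{eq:deficit} gives
\[
w_l(t+1)^2-w_l(t)^2\le2w_l(t)\big(\tilde a_l(t)-I_l(t)\big)+O(1).
\]
Sum over $l$ and $t<T$, take expectations, and use $w_l(T)^2\ge0$. Together with \eqref{eq:slot}, this yields
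\begin{align}
\rho\sum_{t<T}\E\ip{w(t)}{c(t)}&\le\sum_{t<T}\E\ip{w(t)}{I(t)}\nonumber\\
&\le\gamma X(T)+O(T).\label{eq:upper}
\end{align}

\textit{Step 2: The deficits of the reference policy.} Let $u(t)=w^*(t)-b(t)$. Since $w^*$ is stable and $b$ is bounded by Lemma~\ref{lem:plan}(c),
\begin{equation}\label{eq:u}
\sum_{t\le T}\E\|u(t)\|=O(T).
\end{equation}
By \eqref{eq:deficit}, $w^*(t+1)-w^*(t)\ge\tilde a^*(t)-I^*(t)$ in each coordinate. Equivalently,
\begin{equation}\label{eq:cover}
\tilde a^*(t)\le c(t)+u(t+1)-u(t).
\end{equation}
Summation by parts gives
\begin{align*}
&\sum_{t<T}\ip{w(t)}{u(t+1)-u(t)}\\
&\quad=\ip{w(T)}{u(T)}-\ip{w(0)}{u(0)}\\
&\qquad-\sum_{t<T}\ip{w(t+1)-w(t)}{u(t+1)}.
\end{align*}
The increments of $w$ are bounded, and so $\|w(T)\|=O(T)$. By \eqref{eq:u}, the right side therefore has mean at most $O(T)(1+\E\|u(T)\|)$. Now take the inner product of \eqref{eq:cover} with $w(t)\ge0$, sum over $t<T$, take expectations and apply \eqref{eq:upper}:
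\begin{equation}\label{eq:key}
X(T)\le\frac\gamma\rho\,X(T)+O(T)\big(1+\E\|u(T)\|\big).
\end{equation}
By \eqref{eq:u}, for every $N\ge1$ there is a $T\in[N,2N]$ with $\E\|u(T)\|=O(1)$. Using this $T$ in \eqref{eq:key}, and recalling that $\gamma<\rho$, we obtain
\begin{equation}\label{eq:X}
X(N)\le X(T)=O(N).
\end{equation}

\textit{Step 3: Removing the factor $p_la_l(t)$.} Fix a link $l$. If $p_l=0$, or if no traffic state brings a packet to $l$, then $w_l$ never increases. Otherwise, a state that brings a packet to $l$ can be reached from every state in fewer than $L=|\mathcal X|$ steps. So there is a $\delta>0$ such that, for all $t$,
\begin{equation}\label{eq:recur}
\E\Big[\sum_{s=t}^{t+L-1}p_la_l(s)\,\Big|\,\text{traffic before slot }t\Big]\ge\delta .
\end{equation}
The deficit $w_l(t)$ is a function of that earlier traffic and of randomness independent of all traffic. Also, $w_l(t)\le w_l(s)+L$ for $t\le s<t+L$. Therefore
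\begin{align*}
\delta\,\E w_l(t)&\le\sum_{s=t}^{t+L-1}\E\big[w_l(t)\,p_la_l(s)\big]\\
&\le\sum_{s=t}^{t+L-1}\E\big[w_l(s)\,p_la_l(s)\big]+O(1).
\end{align*}
Summing over $t<T$ and using \eqref{eq:X},
\[
\delta\sum_{t<T}\E w_l(t)\le L\,X(T+L)+O(T)=O(T).
\]
This proves \eqref{eq:stable}.\hfill$\square$

\subsection{Gain Analysis of \ND\ in Collocated Networks}\label{sec:nd}

In this subsection and the next, we fix a slot $t$ and drop it from $w$, $c$ and $I$. Let $\E_t$ denote expectation given all the traffic, the whole reference run, and everything \ALG\ does before its random draw in slot $t$. This information determines the current weights, buffers and plan, while the draw still has law $q$. It suffices to prove
\[
\rho\,\E_t\ip wc\le G,\qquad\text{where } G=\E_t\ip wI .
\]
If no buffered packet has positive weight, both sides vanish by Lemma~\ref{lem:plan}(a), so we assume otherwise.

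For \ND, we first show that $\E_t\ip wc\le v_1$. If nothing is planned for slot $t$, then only the packet sent by \ALG\ can be charged, and its weight is at most $v_1$.

Suppose that $z$ is planned for slot $t$. By Lemma~\ref{lem:plan}(a) it is buffered, so its link is deleted in some round $i$ of the algorithm. Then $z$ has weight at most $v_i$, and $e(f_i)\le e(z)$. Let $f_j$ be the packet sent. If $j\ge i$, then $e(f_j)\le e(z)$ and $v_j\le v_i$, so Lemma~\ref{lem:plan}(b) bounds the weight charged by $v_i$. If $j<i$, the weight charged is at most $v_i+v_j$. Since \eqref{eq:qnd} gives $q_jv_j\le v_j-v_{j+1}$ for $j<k$,
\[
\E_t\ip wc\le v_i+\sum_{j<i}q_jv_j\le v_1 .
\]

Next we bound the gain. Let $m$ be the last index with $q_m>0$. For $j<m$ the minimum in \eqref{eq:qnd} is its first term, since otherwise no probability would be left for $f_m$. Thus $v_{j+1}=(1-q_j)v_j$ for $j<m$, and
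\begin{align*}
G&=\sum_{j<m}(v_j-v_{j+1})+q_mv_m=v_1-(1-q_m)v_m\\
&=v_1\Big(1-\prod_{j\le m}(1-q_j)\Big)\ge v_1\Big(1-\Big(1-\frac1K\Big)^K\Big).
\end{align*}
The last step is the AM--GM inequality for the $m$ numbers $1-q_j$ together with $K-m$ ones, whose sum is $K-1$. This proves \eqref{eq:slot} and Theorem~\ref{thm:nd}.\hfill$\square$

\subsection{Gain Analysis of \MS\ in General Networks}\label{sec:ms}

By Lemma~\ref{lem:plan}(a), the packets planned for slot $t$ are buffered and their links lie in some $M_i$. Suppose that \MS\ draws $M_j$. Only nonempty links of $M_i\cup M_j$ can be charged. The algorithm sends head packets, so every pair has $e(f)\le e(z)$, and by Lemma~\ref{lem:plan}(b) each link is charged at most once. The weight charged is thus at most $W_j$ if $j=i$, and at most $W_j+W_i$ otherwise. Averaging over $j$,
\begin{equation}\label{eq:mscharge}
\E_t\ip wc\le G+(1-q_i)W_i .
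\end{equation}

We claim that $(1-q_i)W_i\le C_n$. For $i\le n$, this holds with equality by \eqref{eq:qms}. For $i>n$, it suffices to show $W_{n+1}\le C_n$, and we may assume $W_{n+1}>0$. The maximality of $n$ then gives $W_{n+1}<n/S_{n+1}$. This says $W_{n+1}S_n+1<n$, which is $W_{n+1}<C_n$.

Finally, by the Cauchy--Schwarz inequality,
\[
G=\sum_{j\le n}W_j-nC_n\ge\frac{n^2}{S_n}-\frac{n(n-1)}{S_n}=\frac n{S_n}.
\]
Hence $C_n\le(1-1/n)G\le(1-1/R)G$, and \eqref{eq:mscharge} gives
\[
\E_t\ip wc\le\Big(2-\frac1R\Big)G .
\]
This proves \eqref{eq:slot} and Theorem~\ref{thm:ms}.\hfill$\square$

\begin{remark}
We never used causality of the reference policy, and we used the Markov chain only to obtain \eqref{eq:recur}. Consider any traffic that is unaffected by scheduling, has bounded arrivals and deadlines, and satisfies \eqref{eq:recur} for some $L$ and $\delta>0$ on every link with $p_l>0$. The same proof shows that if some policy has stable deficits for $p$, even one that knows the future, then \ALG\ has stable deficits for $\gamma p$ whenever $\gamma<\rho$.
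\end{remark}

\begin{remark}
On the way to the two theorems, \cite[Prop.~1]{tg} also asserts positive recurrence of the system state. The efficiency ratio involves only \eqref{eq:stable}, which we obtain directly, so that assertion is neither used nor reproved here.
\end{remark}

\section{Conclusion}

We derived the efficiency bounds of~\cite{tg} for \ND\ and \MS\ from one charging lemma, one stability proposition, and a single-slot calculation for each algorithm. The stable deficits of the reference policy take the place of the frame construction. The charging lemma relies on every transmission being successful, and we have not treated the unreliable links of~\cite{tgfading}. It would be interesting to find an equally direct argument for that model.

\end{document}
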